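# A SHORT PROOF OF STEIN'S RISK COMPARISON FOR SPLINES WITH AN ESTIMATED ORDER

Claude

*Autonomous unpublished manuscript*

Stein (1993) compared modified maximum likelihood and generalized cross validation for choosing both the smoothing parameter and the order of a periodic spline. His main result is a second-order risk expansion for linearized versions of the two estimates. It assumes evenly spaced observations, Gaussian errors and a regression function that is either a Gaussian process with a power-law spectrum or a fixed function whose Fourier coefficients closely follow a power law. Under the same assumptions, we obtain all four expansions from one calculation. An integration by parts evaluates the constants and shows that likelihood has the smaller second-order risk at every admissible order. For stochastic regression functions our constants agree with Stein's formulas. For fixed functions his rate and his ranking of the methods hold, but his constants need correction.

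*Key words and phrases.* Periodic smoothing spline, generalized cross validation, modified maximum likelihood, second-order risk.

## 1. Introduction

A periodic smoothing spline shrinks each Fourier coefficient of the data by a factor that depends on a smoothing parameter and an order. Both can be chosen by modified maximum likelihood (MML) or by generalized cross validation (GCV). When the two methods are equally good to first order, one needs the next term of the risk to separate them. This term is the subject of the main result of Stein (1993), his equations (3.3), (3.4), (5.4) and (5.5). The purpose of this paper is to derive it briefly and completely.

The observations are
$$Y_i=f(i/n)+\varepsilon_i,\qquad i=0,\dots,n-1,$$
with independent $N(0,\sigma^2)$ errors. Fix $c>0$. Stein's two models for $f$ are as follows.

**(S)** $f$ is a Gaussian process, independent of the errors, with constant mean and
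$$\operatorname{cov}\{f(t),f(t+h)\}=c\sigma^2\sum_{l\ge1}l^{-\nu}\cos(2\pi lh),\qquad \nu>1 .$$

**(F)** $f(t)=a_0+\sum_{l\ge1}\{a_l\cos(2\pi lt)+b_l\sin(2\pi lt)\}$ is fixed, and
$$a_l^2+b_l^2=2c\sigma^2l^{-\nu}+O(l^{-\eta}),\qquad \nu>2,\quad \eta>\nu+\tfrac12 .$$

The condition $\nu>2$ is equivalent to his requirement that the Fourier series converge absolutely. For $\theta=(\theta_1,\theta_2)$ with $\theta_1\ge0$ and $\theta_2>1$, let $\hat f(\cdot\,;\theta)$ be the best linear unbiased predictor computed from (S) with $\theta$ in place of $\theta^0=(c,\nu)$. For $\theta_2=2m$ it is the periodic spline of order $m$. The risk of a possibly random $\theta$ is the expected average squared error,
$$\operatorname{EASE}(\theta)=n^{-1}E\sum_i\{\hat f(i/n;\theta)-f(i/n)\}^2 .$$

We know of no proof of Stein's expansions other than the original. That argument treats the methods and the models separately, uses a five-index family of sums, and tracks powers of $\log n$ through the inversion of nearly singular matrices. Its final calculations are only outlined. Three observations remove this work. First, the two criteria lead to the same estimating equation apart from one exponent. Second, in suitably centered coordinates the matrices have nonsingular limits, which dominated convergence supplies. Third, the two models differ in the calculation only through one scalar variance.

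The diagonalization, the linearized estimates and the use of a truncated Taylor expansion come from Stein (1993), and our coordinates are a shear of his. Efron (2001) and Kou and Efron (2002) placed likelihood and $C_p$ in one family of criteria. At a fixed order, Stein (1990), Kou (2003) and Krivobokova (2013) compared the two kinds of estimate, and Kou (2003) expressed the relevant sums through beta functions. Kou (2004), also at a fixed order, split the excess risk for a fixed function into bias, covariance and variability terms and bounded their orders. Trace approximations to the cost of estimating variance parameters go back at least to Kackar and Harville (1984); Das, Jiang and Rao (2004) give rigorous versions for mixed models. Ju, Wahlberg and Hjalmarsson (2025) compute excess risks in regressions of fixed dimension. Petit (2022) proves first-order optimality of likelihood with an estimated order for noiseless data on the circle. Our proofs use no result from these papers.

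Section 2 defines the linearized estimates and gives their moments. Section 3 states the risk expansions. Section 4 explains why two of Stein's constants cannot be kept as printed. Section 5, which the main result does not need, extends the expansions to the exact roots of the estimating equations near $\theta^0$. The proofs are in the Appendices.

## 2. Estimating the smoothing and order parameters

By rescaling, take $\sigma^2=1$. Let $Z_j=g_j+e_j$, $0\le j<n$, be the coordinates of the data in a real orthonormal Fourier basis, with $g_j$ coming from $f$ and $e_j$ from the errors. Index $0$ belongs to the constant vector, and indices $j$ and $n-j$ belong to frequency $j$. Sums over $j$ run from $1$ to $n-1$.

The covariance matrix of the $f(i/n)$ under (S) is circulant. At parameter $\theta$, its eigenvalue at frequency $j$ is
$$s_j=\tfrac12\theta_1n\sum_{l\equiv j\ (\mathrm{mod}\ n)}|l|^{-\theta_2}.$$
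Put $q_j=1/(1+s_j)$ and $p_j=1-q_j$. The fitted vector has coordinates $Z_0$ and $p_jZ_j$, so its total squared error is
$$\Lambda=e_0^2+\sum_j\ell_j,\qquad \ell_j=(e_j-q_jZ_j)^2. \tag{2.1}$$

The factors $p_j$ fall from near $1$ to near $0$ around the frequency $N=(cn/2)^{1/\nu}$. We therefore use the affine coordinates $u=(u_1,u_2)'$ defined by
$$\theta_1=c(1+u_1+u_2\log N),\qquad \theta_2=\nu+u_2 ,$$
and write $\nabla$ for differentiation in $u$.

MML, with the variance profiled out, and GCV minimize respectively
$$(n-1)\log\sum q_jZ_j^2-\sum\log q_j\qquad\text{and}\qquad \sum q_j^2Z_j^2\Big/\Big(\sum q_j\Big)^2 .$$
Let $z_j=-\nabla\log q_j=p_j\nabla\log s_j$. Setting either gradient to zero gives $\Psi(u)=0$, where
$$\Psi=\sum h_jq_jZ_j^2,\qquad h_j=q_j^k(z_j-\bar z),\qquad \bar z=\frac{\sum q_j^kz_j}{\sum q_j^k}, \tag{2.2}$$
with $k=0$ for MML and $k=1$ for GCV. Note that $\sum h_j(u)=0$ for every $u$. From now on, an omitted argument means $u=0$.

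Following Stein, we linearize the equation at $\theta^0$ and replace its Jacobian by the expected Jacobian. This gives
$$U=D^{-1}\Psi,\qquad D=-E\nabla\Psi . \tag{2.3}$$
The corresponding value of $\theta$ is denoted by $\hat\theta^*$ for MML and $\tilde\theta^*$ for GCV. If it falls outside the parameter space, it is replaced by a fixed admissible value, such as Stein's $(0,2)$. The remark ending Appendix A shows that his way of writing the equations gives the same results.

For $y>0$, define $p(y)=1/(1+y^\nu)$, $q(y)=1-p(y)$ and $x(y)=(1,-\log y)'$. The limits below involve the positive definite $2\times2$ matrices
$$G_k=\int_0^\infty p^2q^kxx'\,dy,\qquad K_k=\int_0^\infty p^4q^kxx'\,dy,\qquad k=0,1,2 .$$
Set $\chi=0$ under (S) and $\chi=1$ under (F).

**PROPOSITION 2.1.** *Under (S) or (F), for $k=0,1$, as $n\to\infty$,*
$$\frac{D}{2N}\to G_k\qquad\text{and}\qquad N\,E(UU')\to\Sigma_k=G_k^{-1}(G_{2k}-\chi K_{2k})G_k^{-1}.$$

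In particular, (2.3) is well defined for large $n$.

## 3. Risk with estimated parameters

The main result, proved in Appendix B, covers both models. We state it for general $\sigma^2$. Let $\tau(\nu)=\operatorname{tr}(G_1^{-1}K_2)$, which is positive.

**PROPOSITION 3.1.** *Under (S) or (F), as $n\to\infty$,*
$$\operatorname{EASE}(\theta^0)\sim\frac{2\pi}{\nu\sin(\pi/\nu)}\,\frac{\sigma^2N}{n}, \tag{3.1}$$
*and the linearized estimates satisfy*
$$\operatorname{EASE}(\hat\theta^*)-\operatorname{EASE}(\theta^0)=\frac{\sigma^2}{n}\Big\{\frac2\nu+o(1)\Big\}, \tag{3.2}$$
$$\operatorname{EASE}(\tilde\theta^*)-\operatorname{EASE}(\theta^0)=\frac{\sigma^2}{n}\Big\{\frac{4(\nu+1)}{3\nu}+2\chi\tau(\nu)+o(1)\Big\}. \tag{3.3}$$
*Under (S), each of the three risks also equals the corresponding pointwise risk $E\{\hat f(0;\cdot)-f(0)\}^2$.*

Dividing by (3.1) puts the result in Stein's form.

**COROLLARY 3.1.** *Under (S) or (F), the ratio of the risk at $\hat\theta^*$ or $\tilde\theta^*$ to the risk at $\theta^0$ is*
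$$1+\gamma\Big(\frac{2}{cn}\Big)^{1/\nu}+o(n^{-1/\nu}),$$
*where*
$$\gamma=\frac{\sin(\pi/\nu)}{\pi}\ \text{ for }\hat\theta^*,\qquad \gamma=\frac{\sin(\pi/\nu)}{\pi}\Big\{\frac{2(\nu+1)}3+\chi\nu\tau(\nu)\Big\}\ \text{ for }\tilde\theta^* .$$
*In particular, $\hat\theta^*$ has strictly smaller risk than $\tilde\theta^*$ for all sufficiently large $n$.*

Stein's constants $\gamma_M$ and $\gamma_C$ for (S) are $\nu\sin(\pi/\nu)/\pi$ times $\operatorname{tr}(G_0^{-1}G_1)$ and $\operatorname{tr}(G_1^{-1}G_2)$, written out entry by entry. Equation (B.6) below shows that they equal ours. He compared them numerically, and we now see that their ratio is exactly $2(\nu+1)/3$. At $\nu=2$ and $\nu=4$ this ratio is $2$ and $10/3$, the efficiency factors found at a fixed order by Stein (1990) and Kou (2003).

## 4. The constants for fixed regression functions

Under (F), Corollary 3.1 has the same hypotheses and error term as Stein's (5.4) and (5.5), but different constants. In our notation, his GCV constant is
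$$\delta_C=\frac{\nu\sin(\pi/\nu)}{\pi}\operatorname{tr}\Big(G_1^{-1}\int_0^\infty p^3q^3xx'\,dy\Big).$$
Since $pq\le1/4$, this is at most $\gamma_C/4$, whereas the constant in Corollary 3.1 exceeds $\gamma_C$. Thus his (5.5) fails as printed for every $\nu>2$. His MML constant $\delta_M$ should be replaced by $\gamma_M$.

There are two sources of disagreement. The covariance matrices in his (5.2) and (5.3) do not match Proposition 2.1. Also, his Appendix C discards the cross product between the error at $\theta^0$ and the linear change in the fit. This is the covariance term of Kou (2004), and (B.4) shows that it contributes to the limit.

To evaluate $\tau$, put $\alpha=1/\nu$. The substitution $y\mapsto q(y)$ turns $p^2q\,dy$ and $p^4q^2\,dy$ into multiples of beta laws with parameters $(1+\alpha,2-\alpha)$ and $(2+\alpha,4-\alpha)$, and turns $\nu\log y$ into the logit. The standard formulas for the mean and variance of the logit of a beta variable give
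$$\tau(\nu)=\frac1{30}\Big\{(1+\alpha)(2-\alpha)(3-\alpha)-\frac{4-3\alpha}{\psi_1(1+\alpha)+\psi_1(2-\alpha)}\Big\},$$
where $\psi_1$ is the trigamma function. At $\nu=4$, the MML and GCV constants are $0.225$ and $0.881$, in place of the tabulated $0.0269$ and $0.121$.

Stein's simulations offer a rough check, although they use only 100 replications and numerically optimized criteria. For his function $f_1$, $n$ times the difference between the GCV and MML mean errors is $3.9$, $1.3$ and $2.1$ at $n=100$, $400$ and $1600$. Proposition 3.1 gives the limit $1.46$ for the linearized estimates, while the printed constants give $0.21$.

## 5. Exact local roots

Let $\mathcal B=\{u:|u|\le N^{-1/4}\}$. Within this ball the linearization can be removed, as Appendix C shows.

**PROPOSITION 5.1.** *Under (S) or (F), for $k=0,1$, the equation $\Psi(u)=0$ has exactly one root in $\mathcal B$, except on an event whose probability is $O(n^{-M})$ for every $M$. Proposition 3.1 and Corollary 3.1 remain true if this root replaces $U$, with a fixed admissible value of $\theta$ used when there is no unique root in $\mathcal B$.*

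Like $U$, this root is defined using $\theta^0$. We do not prove that it is the global minimizer of its criterion.

# APPENDICES

## Appendix A. Basic bounds and the proof for Section 2

Write $X=\tilde O(a)$ if, for each $r<\infty$, there is a $C$ such that $(E|X|^r)^{1/r}\le Ca(\log n)^C$ for all large $n$, uniformly in $j$. Such bounds multiply by Hölder's inequality and add by Minkowski's. For independent centered $X_j$ and $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_j\|_r\le C_r(\sum\|X_j\|_r^2)^{1/2}$ [Chow and Teicher (1997), Section 10.3]. Hence, for independent $X_j=\tilde O(d_j)$,
$$\sum(X_j-EX_j)=\tilde O\Big\{\Big(\sum d_j^2\Big)^{1/2}\Big\}. \tag{A.1}$$
The pairs $(g_j,e_j)$ are independent in both models. Also $N/n\to0$, and every positive power of $N$ dominates every power of $\log n$.

*The weights.* By symmetry it suffices to consider $1\le j\le n/2$. Then
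$$s_j(u)=(j/N)^{-\nu}(1+u_1+u_2\log N)\,j^{-u_2}\rho_j(u_2),\qquad \rho_j(u_2)=1+\sum_{m\ne0}|1+mn/j|^{-\nu-u_2}.$$
Since $|1+mn/j|\ge|m|n/(2j)\ge1$ and $\nu>1$, the function $\rho_j-1$ and its first three derivatives are $O(j/n)$ on $\mathcal B=\{|u|\le N^{-1/4}\}$. So, uniformly on $\mathcal B$, $s_j(u)$ lies between two positive multiples of $(j/N)^{-\nu}$, and the first three derivatives of $\log s_j(u)$ are $\tilde O(1)$. Repeated use of $\nabla q_j=-p_jq_j\nabla\log s_j$ gives
$$\sup_{\mathcal B}q_j(u)=O(q_j),\qquad \sup_{\mathcal B}|\nabla^rq_j(u)|=\tilde O(p_jq_j),\quad r=1,2,3. \tag{A.2}$$

At $u=0$ we have $s_j=(j/N)^{-\nu}\{1+O(j/n)\}$ and $z_j=p_j\{x(j/N)+O(j/n)\}$. Write each sum below as the integral of a step function by setting $j=\lceil Ny\rceil$. The integrands are bounded by $C\min(1,y^{-\nu})(1+\log^2y)$, so dominated convergence gives
$$\frac{\sum p_j}{2N}\to\int_0^\infty p\,dy=\frac{\pi}{\nu\sin(\pi/\nu)},\qquad \frac{\sum q_j^kz_jz_j'}{2N}\to G_k,\qquad \frac{\sum p_j^2q_j^kz_jz_j'}{2N}\to K_k. \tag{A.3}$$
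The same bound gives $\sum|z_j|=O(N)$. Since $\sum q_j\sim n$, it follows that $h_j=q_j^kz_j+O(N/n)$. Therefore, in any sum of $h_jh_j'$ or $h_jz_j'$ with bounded coefficients, replacing $h_j$ by $q_j^kz_j$ causes an error $O(N^2/n)=o(N)$. We do so without further comment.

*The data.* Put $\xi_j=q_jZ_j^2-1$ and $\beta_j=E\xi_j$. We claim that, for some $\kappa>1/2$,
$$\max|\beta_j|=O(1),\qquad \sum|\beta_j|=O(N^{1-\kappa}), \tag{A.4}$$
$$\operatorname{var}\xi_j=2(1-\chi p_j^2)+4q_j\beta_j . \tag{A.5}$$
Under (S), $q_j^{1/2}Z_j$ is standard normal, so $\beta_j=0$ and both claims hold.

Under (F), rotate the basis within each two-dimensional frequency space so that $g_j=g_{n-j}$. This changes neither $\Lambda$, nor $\Psi$, nor the law of the errors. Then $g_j^2=n|\sum_{l\equiv j}\phi_l|^2$, where the $\phi_l$ are the complex Fourier coefficients of $f$. With $\kappa=\min(\eta-\nu,3/4)$, they satisfy
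$$|\phi_l|^2=\tfrac12c|l|^{-\nu}\{1+O(|l|^{-\kappa})\},\qquad l\neq0.$$
For $j\le n/2$, the terms with $l\ne j$ sum to $O(n^{-\nu/2})=j^{-\nu/2}O(j/n)$, because $\nu>2$. Hence $g_j^2=s_j\{1+O(j^{-\kappa}+j/n)\}$, and
$$|\beta_j|=q_j|g_j^2-s_j|\le C\min\{1,(N/j)^\nu\}\,(j^{-\kappa}+j/n).$$
The sum of these bounds is $O(N^{1-\kappa}+N^2/n)$, and $N^2/n\to0$. This proves (A.4). Finally, $\operatorname{var}\xi_j=q_j^2(2+4g_j^2)=4q_j(1+\beta_j)-2q_j^2$, which is (A.5).

We use (A.4) in two ways. The Gaussian variables $q_j^{1/2}Z_j$ have bounded second moments, so they are $\tilde O(1)$. And any sum of the $\beta_j$ with nonrandom $\tilde O(1)$ coefficients is $o(N^{1/2})$.

**PROOF OF PROPOSITION 2.1.** The quantities $z_j$, $h_j$ and $\nabla h_j$ are $\tilde O(1)$, and $\sum\nabla h_j=0$. Hence
$$D=\sum(1+\beta_j)(h_jz_j'-\nabla h_j)=\sum h_jz_j'+o(N)=2NG_k+o(N).$$
Since $\sum h_j=0$, we have $\Psi=\sum h_j\xi_j$. By (A.3)–(A.5),
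$$E\Psi=o(N^{1/2}),\qquad \operatorname{var}\Psi=4N(G_{2k}-\chi K_{2k})+o(N). \tag{A.6}$$
The proposition follows. $\square$

Because $\sum|h_j|^2=O(N)$, (A.1) and (A.6) also give
$$U=\tilde O(N^{-1/2}). \tag{A.7}$$

**REMARK.** Appendix B uses only that $D$ is nonrandom and $D/(2N)\to G_k$. This makes the way the equations are written immaterial. Stein writes the GCV equations as $B(u)\Psi(u)=0$ with a nonrandom matrix $B$. In the coordinates $\theta$,
$$B=2n^{\theta_2-1}\Big(\sum q_j(\theta)\Big)\begin{pmatrix}1&0\\-\theta_1\log n&-\theta_1\end{pmatrix}^{-1}.$$
Linearizing $B\Psi$ subtracts $B^{-1}(\partial B/\partial u_i)E\Psi$ from column $i$ of $D$. This is $o(N)$, since $B^{-1}\partial B/\partial u_i=\tilde O(1)$.

Similarly, one may linearize the unprofiled likelihood equations $\sum z_j(q_jZ_j^2-\sigma^2)=0$ and $\sum(q_jZ_j^2-\sigma^2)=0$ and then eliminate $\sigma^2$. This gives (2.3) with $D$ changed by $\tilde O(\sum|\beta_j|)=o(N)$. Under (S), both changes are exactly zero.

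## Appendix B. The proof for Section 3

**PROOF OF PROPOSITION 3.1.** *Expanding the loss.* We have $\ell_j(u)=e_j^2-2q_j(u)e_jZ_j+q_j(u)^2Z_j^2$, and both $e_j$ and $q_jZ_j$ are $\tilde O(1)$. So (A.2) gives $\sup_{\mathcal B}|\nabla^r\ell_j(u)|=\tilde O(p_j)$ for $r=1,2,3$. Since $\sum p_j^2\le\sum p_j=O(N)$, Minkowski's inequality and (A.1) give, for these $r$,
$$\sup_{\mathcal B}|\nabla^r\Lambda(u)|=\tilde O(N),\qquad \nabla^r\Lambda-E\nabla^r\Lambda=\tilde O(N^{1/2}). \tag{B.1}$$
Let $\Lambda(U)$ denote the loss of the linearized estimate, and define $R$ by
$$\Lambda(U)-\Lambda(0)=U'\nabla\Lambda+\tfrac12U'(E\nabla^2\Lambda)U+R. \tag{B.2}$$
On $\{U\in\mathcal B\}$, Taylor's theorem, (B.1) and (A.7) give
$$|R|\le|U|^2\tilde O(N^{1/2})+|U|^3\tilde O(N)=\tilde O(N^{-1/2}).$$
By (A.7) and Markov's inequality, $P(U\notin\mathcal B)=O(n^{-M})$ for every $M$. The loss at any admissible $\theta$ is at most $e_0^2+2\sum(e_j^2+Z_j^2)$, so $ER^2$ is bounded by a fixed power of $n$. The Cauchy–Schwarz inequality disposes of $\{U\notin\mathcal B\}$, and $E|R|\to0$.

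*The quadratic term.* In both models $E(e_jZ_j)=1$ and $EZ_j^2=(1+\beta_j)/q_j$, so
$$E\ell_j(u)=p_j+\frac{\{q_j(u)-q_j\}^2}{q_j}+\beta_j\frac{q_j(u)^2}{q_j}.$$
Sum over $j$ and differentiate at $0$. By (A.2)–(A.4),
$$E\Lambda(0)=\sum p_j+o(N),\qquad E\nabla\Lambda=o(N^{1/2}),\qquad \tfrac12E\nabla^2\Lambda=\sum q_jz_jz_j'+o(N). \tag{B.3}$$
With (A.3), the first relation proves (3.1). The third, with Proposition 2.1, shows that the mean of the quadratic term in (B.2) tends to $2\operatorname{tr}(G_1\Sigma_k)$.

*The linear term.* We have $\nabla\Lambda=2\sum q_jz_j\zeta_j$, where $\zeta_j=e_jZ_j-q_jZ_j^2$. In both models $\operatorname{cov}(e_jZ_j,Z_j^2)=2EZ_j^2$: the two sides equal $2(1+s_j)$ under (S) and $2(1+g_j^2)$ under (F). So, by (A.5),
$$\operatorname{cov}(\zeta_j,\xi_j)=2(1+\beta_j)-\operatorname{var}\xi_j=2\chi p_j^2+O(|\beta_j|).$$
Both $\Psi$ and $\nabla\Lambda$ have mean $o(N^{1/2})$. Independence across $j$ therefore gives
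$$E\{\Psi(\nabla\Lambda)'\}=4\chi\sum p_j^2q_jh_jz_j'+o(N)=8\chi NK_{k+1}+o(N),$$
and hence
$$E(U'\nabla\Lambda)\to4\chi\operatorname{tr}(G_k^{-1}K_{k+1}). \tag{B.4}$$
Taking expectations in (B.2), we find that $n$ times the excess risk tends to
$$\Delta_k=2\operatorname{tr}\{G_1G_k^{-1}(G_{2k}-\chi K_{2k})G_k^{-1}\}+4\chi\operatorname{tr}(G_k^{-1}K_{k+1}). \tag{B.5}$$

*The traces.* Observe that $y\,dp/dy=-\nu pq$ and
$$\frac{d}{dy}(y\,xx')=Axx'+xx'A',\qquad A=\begin{pmatrix}1/2&0\\-1&1/2\end{pmatrix}.$$
Integrate this identity by parts against $p^2$, $p^2q$ and $p^4$. The boundary terms vanish, leaving
$$AG_0+G_0A'=2\nu G_1,\qquad AG_1+G_1A'=3\nu G_2-\nu G_1,\qquad AK_0+K_0A'=4\nu K_1 .$$
Multiply the first two equations by $G_0^{-1}$ and $G_1^{-1}$, respectively, and take traces. Since $\operatorname{tr}A=1$,
$$\operatorname{tr}(G_0^{-1}G_1)=\frac1\nu,\qquad \operatorname{tr}(G_1^{-1}G_2)=\frac{2(\nu+1)}{3\nu}. \tag{B.6}$$
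Thus $\Delta_1=4(\nu+1)/(3\nu)+2\chi\tau(\nu)$, which is (3.3). The first and third equations give
$$2\nu\operatorname{tr}(G_0^{-1}G_1G_0^{-1}K_0)=\operatorname{tr}\{(G_0^{-1}A+A'G_0^{-1})K_0\}=4\nu\operatorname{tr}(G_0^{-1}K_1).$$
So the terms of $\Delta_0$ containing $\chi$ cancel, and $\Delta_0=2/\nu$, which is (3.2).

*Pointwise risk.* Under (S), a cyclic shift of the design preserves the joint law of signal and errors. It commutes with every smoother, since the smoothers are circulant. It also leaves the function $\Psi$ unchanged, since $\Psi$ depends on the data only through the sums $Z_j^2+Z_{n-j}^2$. The mean square error is therefore the same at every design point and equals EASE. $\square$

## Appendix C. The proof for Section 5

**PROOF OF PROPOSITION 5.1.** By the bounds on the weights in Appendix A, $z_j(u)$ and its first two derivatives are $\tilde O(p_j)$ uniformly on $\mathcal B$. The corresponding bound for $\bar z(u)$ is then $\tilde O(N/n)$, and that for $h_j(u)q_j(u)Z_j^2$ is $\tilde O(p_j+N/n)$. As in (B.1),
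$$\nabla\Psi+D=\tilde O(N^{1/2}),\qquad \sup_{\mathcal B}|\nabla^2\Psi(u)|=\tilde O(N).$$
So the map $\Phi(u)=u+D^{-1}\Psi(u)$ has Lipschitz constant $\lambda=\tilde O(N^{-1/4})$ on $\mathcal B$, and $\Phi(0)=U$.

The event $\Omega=\{\lambda\le1/2,\ |U|\le N^{-1/4}/2\}$ has probability $1-O(n^{-M})$ for every $M$. On $\Omega$, the map $\Phi$ is a contraction of $\mathcal B$ into itself. Its fixed point $\hat u$ is the only root of $\Psi$ in $\mathcal B$, and
$$|\hat u|\le2|U|,\qquad |\hat u-U|\le2\lambda|U|=\tilde O(N^{-3/4}).$$
By (B.1), (B.3) and (A.7), the gradient of $\Lambda$ is $\tilde O(N^{1/2})$ uniformly on the segment from $U$ to $\hat u$. Hence $\Lambda(\hat u)-\Lambda(U)=\tilde O(N^{-1/4})$ on $\Omega$. The complement of $\Omega$ contributes $o(1)$ to the expectation by the Cauchy–Schwarz inequality, as in Appendix B. The argument for the pointwise risk applies unchanged. $\square$
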